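# Minimal Investment Risk with Indivisible Assets: Chaos in the Working Capital under Gaussian Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all assets are divisible, the portfolio of minimal investment risk under cost and return constraints is linear in the budget and the return target. We ask how it depends on the budget when assets are bought in whole units. We treat $N$ assets with independent Gaussian returns over $\alpha N$ periods, $\alpha>1$, with bounded, nondegenerate parameters and positive fractions of both indivisible and divisible assets. The budget and the return target are of order $N$. At a fixed return target, we prove that a deposit $\Delta=O(N)$ changes a positive fraction of the integer holdings, except with probability $O(e^{-b\Delta^2/N})$ for a constant $b>0$. Averaged over the initial budget, the expected number of holdings changed is of order $\min(N,\Delta\sqrt N)$, so the threshold $\sqrt N$ is sharp. When the budget and target move linearly by an amount of order $N$, in any direction and away from zero, the expected turnover is of order $N^{3/2}$. The proofs use no replica ansatz. They rest on a macroscopic relation for the optimum, derived from a flow that preserves the law of the returns.

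## 1. Introduction

Statistical mechanics has given a detailed picture of portfolio optimization when the number of assets is comparable to the number of observed periods [1–3]. Shinzato [4] introduced a purchase cost per unit of each asset and imposed constraints on the initial cost and the final return. He derived the minimal investment risk, the opportunity loss $\alpha/(\alpha-1)$, and a Pythagorean theorem for the Sharpe ratio. One of his motives was that investors with different working capital should hold different portfolios.

However, the optimum in that model is linear in the cost and the return. All investors combine the same two funds [5], and a small deposit causes a small trade. The size of the capital has a real effect once the units being priced cannot be divided. Integer constraints have been studied algorithmically [6], and Gerhold and Krühner [7] related integer hedging to the closest vector problem. We know of no result on how the integer optimum of a large random market moves with the budget.

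Spin glass theory suggests an answer. Galluccio, Bouchaud and Potters [8] argued that a nonconvex margin constraint makes optimal portfolios chaotic. For mean-field spin glasses, replica calculations predict that the ground state reorganizes under field changes of order $N^{-1/2}$, through jumps of macroscopic size [9–11]. The rigorous chaos theorems of Chatterjee [12] and of Chen, Handschy and Lerman [13] treat Gaussian Hamiltonians under perturbations of logarithmically small or fixed strength. Free energy formulas are now available for the Hopfield model, whose couplings form a Wishart matrix [14, 15]. Such formulas have precision $o(N)$, whereas the energy differences that matter here are of order one.

In this paper we therefore study the problem of Ref. 4 with indivisible assets by a direct method. For Gaussian returns, under the conditions of Sect. 2, we prove that the portfolio is reshuffled at the scale suggested by Refs. 9–11, and we find the order of the turnover. The idea is that the optimum responds to a new target in a way that is fitted to the sample, while a trade in few assets cannot be so fitted.

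Section 2 gives the model and the results. Section 3 compares two investors, and Sect. 4 follows one investor along a path of targets. Section 5 discusses consequences and a market with no divisible assets. The last section lists what remains open.

## 2. Model setting

Asset $i=1,\dots,N$ has a deterministic unit cost $c_i$, mean return $r_i$ and return variance $v_i$. The centered returns $x_{i\mu}\sim N(0,v_i)$, $\mu=1,\dots,p$, are independent. Short selling is allowed. As in Ref. 4, the investment risk is
$$
\mathcal H(w)=\frac1{2N}\sum_{\mu=1}^p\Big(\sum_{i=1}^Nx_{i\mu}w_i\Big)^2 .
$$
The first $n$ assets are indivisible. For a *target* $a=(C,R)$, we minimize $\mathcal H$ over
$$
\mathcal W(a)=\Big\{w\in\mathbb Z^n\times\mathbb R^{N-n}:\ \sum_ic_iw_i=NC,\ \sum_ir_iw_i=NR\Big\}.
$$
Let $z(a)\in\mathbb Z^n$ be the integer holdings of the minimizer, which is almost surely unique. Let $D(a,a')$ be the number of coordinates in which $z(a)$ and $z(a')$ differ.

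We fix an arbitrary constant $K>1$ and assume
$$
1+\frac1K\le\alpha=\frac pN\le K,\qquad \frac1K\le v_i\le K,\qquad |c_i|,|r_i|\le K,\qquad n\ge\frac NK, \tag{1}
$$
$$
\frac1N\sum_{i>n}\frac1{v_i}\begin{pmatrix}c_i^2&c_ir_i\\c_ir_i&r_i^2\end{pmatrix}\succeq\frac1K I. \tag{2}
$$
Condition (2) says that the divisible assets are numerous and varied enough to absorb the remainders in both constraints. A target is *admissible* if $1/K\le|a|\le K$.

Throughout, $N$ is large in terms of $K$. The letters $b$ and $L$ denote positive constants that depend only on $K$ and may change from line to line. The constant $\eta>0$ also depends only on $K$.

**Theorem 1.** *Assume (1) and (2). For admissible targets $a=(C,R)$ and $a'=(C',R')$,*
$$
\mathbb P\big(D(a,a')\le\eta N\big)\le L\exp\big(-bN(CR'-C'R)^2\big).
$$

This bound says nothing about proportional targets, that is, about a change of capital at a fixed growth rate $R/C$. The next theorem covers that direction too.

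**Theorem 2.** *Assume (1) and (2). Let $a_\lambda=a_0+\lambda\dot a$ be admissible for $0\le\lambda\le1$, with $|\dot a|\ge1/K$. Almost surely $z(a_\lambda)$ is piecewise constant. Let the turnover $\mathcal T$ be the sum of the $\ell^1$ norms of its jumps, and let $\mathcal N$ be the number of jumps that change more than $\eta N$ holdings at once. Then*
$$
E\,\mathcal T\le LN^{3/2},\qquad \mathbb P\big(\mathcal N\ge b\sqrt N\big)\ge b .
$$
*Since $\mathcal T\ge\eta N\mathcal N$, it follows that $E\,\mathcal T$ is of order $N^{3/2}$ and $E\,\mathcal N$ is of order $\sqrt N$.*

**Corollary 3.** *Assume (1) and (2). Let $|R|\ge1/K$ and $\ell\ge1/K$, and let $(C,R)$ be admissible for all $C\in[C_1,C_1+2\ell]$. Draw $C$ uniformly from $[C_1,C_1+\ell]$, independently of the returns. For a deposit $0<\Delta\le\ell N$, put $D_\Delta=D\big((C,R),(C+\Delta/N,R)\big)$. Then*
$$
b\min(N,\Delta\sqrt N)\le E\,D_\Delta\le L\min(N,\Delta\sqrt N).
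$$
*If $\Delta/\sqrt N\to0$, then $D_\Delta/N\to0$ in probability. If $\Delta/\sqrt N\to\infty$, then $\mathbb P(D_\Delta>\eta N)\to1$.*

## 3. Analysis of two investors

### 3.1 Reduction to a closest vector problem

Put $\omega_i=\sqrt{v_i}\,w_i$. Then $\mathcal H=|Z\omega|^2/(2N)$, where $Z$ is a $p\times N$ standard Gaussian matrix. The constraints read $\Gamma\omega=Na$, where $\Gamma$ has columns $v_i^{-1/2}(c_i,r_i)^{\mathsf T}$. Both eigenvalues of $\Gamma\Gamma^{\mathsf T}/N$ lie in $[b,L]$. The shortest real solution of the constraints is
$$
\omega^0(a)=N\Gamma^{\mathsf T}(\Gamma\Gamma^{\mathsf T})^{-1}a .
$$
This is the portfolio of Ref. 4 that minimizes the expected risk. Put $t_i(a)=\omega_i^0(a)/\sqrt{v_i}$ for $i\le n$.

Let $F_0$ be the subspace of $\ker\Gamma$ on which the first $n$ coordinates vanish. It has dimension $N-n-2$. Let $F$ be its orthogonal complement in $\ker\Gamma$, identified isometrically with $\mathbb R^n$.

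For $h\in\mathbb R^n$, let $Qh$ be the shortest vector of $\ker\Gamma$ whose first $n$ coordinates are $\sqrt{v_i}\,h_i$. Then $Q$ is a linear map onto $F$, and
$$
b|h|\le|Qh|\le L|h| .
$$
For the upper bound, the first $n$ coordinates contribute a vector of length at most $L\sqrt N|h|$ to $\Gamma\omega$. By (2), divisible coordinates of total length at most $L|h|$ can cancel it.

The feasible portfolios with integer holdings $z$ are $\omega^0(a)+Q(z-t(a))+f$ with $f\in F_0$. Minimizing over $f$ projects onto $(ZF_0)^\perp$, which has dimension $q=p-N+n+2$. Let the rows of $O$ be an orthonormal basis of this space, chosen as a function of $Z|_{F_0}$, and set
$$
X=n^{-1/2}\,OZ|_F,\qquad y(a)=-n^{-1/2}\,OZ\omega^0(a),\qquad B=XQ .
$$
Then
$$
\min_{f}\mathcal H=\frac n{2N}\,\big|B(z-t(a))-y(a)\big|^2 . \tag{3}
$$
The spaces $F_0$, $F$ and the row space of $\Gamma$ are orthogonal. Hence $X$ is a $q\times n$ matrix with independent $N(0,1/n)$ entries. The process $y(\cdot)$ is linear in $a$, centered Gaussian and independent of $X$, with
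$$
E\,y(a)y(a')^{\mathsf T}=n^{-1}\langle\omega^0(a),\omega^0(a')\rangle\,I_q .
$$
The ratio $\gamma=q/n$ lies in $[1+1/K,L]$.

For admissible $a$, write $y(a)=\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma=|\omega^0(a)|/\sqrt n\in[b,L]$. The vector $u=Q(z(a)-t(a))$ minimizes $|Xu-\sigma\xi|$ over the deterministic discrete set
$$
\mathcal S_a=Q(\mathbb Z^n-t(a)).
$$
By rounding $t(a)$, we see that $\mathcal S_a$ contains a point of norm at most $L\sqrt n$.

We use three standard results.

- **Concentration** [16]. If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(f-Ef\ge s)\le e^{-s^2/2\Lambda^2}$ for $s\ge0$.
- **Singular values** [16, Sect. 10]. With $X^+$ the pseudoinverse and $s\ge1$,
$$
\mathbb P\big(\|X\|\ge\sqrt\gamma+1+s\big)\le e^{-ns^2/2},\qquad
\mathbb P\Big(\|X^+\|\ge\frac{e\sqrt{qn}}{q-n+1}\,s\Big)\le s^{-(q-n+1)}. \tag{4}
$$
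- **Sudakov–Fernique inequality** [17]. Let $(U_x)$ and $(V_x)$ be finite Gaussian families with $EU_x=EV_x$ and $E(U_x-U_{x'})^2\le E(V_x-V_{x'})^2$ for all $x,x'$. Then $E\max U_x\le E\max V_x$.

We call an event *overwhelming* if it fails with probability at most $Le^{-bN}$. In this definition only, the constants may also depend on a stated tolerance. By (4), the event $\Omega=\{\|X\|,\|X^+\|\le L_0\}$ is overwhelming for a suitable $L_0$. Comparing $u$ with a short point of $\mathcal S_a$ gives
$$
|u|\le L_1\sqrt n\quad\text{on the overwhelming event }\ \Omega\cap\{|\xi|\le2\sqrt q\}. \tag{5}
$$

### 3.2 Sparse trades and a macroscopic relation

Consider the matrix
$$
M=(\gamma+1)I-XX^{\mathsf T}.
$$
We show that its quadratic form nearly vanishes on every sparse trade, whereas $\langle\xi,MXu\rangle$ is of order $n$. The first fact follows from the usual net argument for restricted isometries [18].

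**Lemma 4.** *For each $\delta>0$ there is $\eta>0$ such that, with overwhelming probability, $|\langle Bh,MBh\rangle|\le\delta|Bh|^2$ for all $h$ with at most $2\eta N$ nonzero coordinates.*

*Proof.* Fix a unit vector $\nu\in\mathbb R^n$, and let $\zeta=|X\nu|^2\sim\chi^2_q/n$. Splitting $X^{\mathsf T}X\nu$ along $\nu$ and $\nu^\perp$ gives $|X^{\mathsf T}X\nu|^2=\zeta^2+\zeta\zeta'$, with $\zeta'\sim\chi^2_{n-1}/n$. Thus
$$
\langle X\nu,MX\nu\rangle=\zeta(\gamma+1-\zeta-\zeta').
$$
With overwhelming probability this is at most $\delta/(2L_0^2)$ in absolute value.

Put $k=\lfloor2\eta N\rfloor$. The vectors $Qh$ lie in at most $\binom Nk$ fixed subspaces of dimension at most $k$. The unit sphere of each has a $1/4$-net with at most $9^k$ points. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net. For small $\eta$, a union bound therefore gives $|\langle Bh,MBh\rangle|\le\delta L_0^{-2}|Qh|^2$ for all such $h$. On $\Omega$, this is at most $\delta|Bh|^2$. ∎

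Define the order parameter
$$
A=\frac{\langle\xi,Xu\rangle}{\sigma n}.
$$
We do not compute $A$. We need only a relation and a lower bound.

**Lemma 5.** *For each $\delta>0$, with overwhelming probability,*
$$
\left|\frac{\langle\xi,MXu\rangle}{\sigma n}-A^2\right|\le\delta .
$$

*Proof.* Consider the differential equations
$$
\frac{dX}{ds}=\frac1n(\xi\xi^{\mathsf T}-I)X,\qquad \frac{d\xi}{ds}=-(XX^{\mathsf T}-I)\xi . \tag{6}
$$
The density of $(X,\xi)$ is proportional to $e^{-U}$, where $U=\frac n2\operatorname{Tr}XX^{\mathsf T}+\frac12|\xi|^2$. Along (6),
$$
\frac{dU}{ds}=|\xi|^2-\operatorname{Tr}XX^{\mathsf T}.
$$
The divergence of the vector field is $(|\xi|^2-q)-(\operatorname{Tr}XX^{\mathsf T}-q)$, which is the same quantity. By Liouville's theorem, the flow preserves the Gaussian measure wherever it is defined.

In the norm $\|X\|+|\xi|/\sqrt n$, the vector field and its derivative are bounded on each ball, uniformly in $n$. Starting from the event in (5), the solution $(X_s,\xi_s)$ therefore exists for $|s|\le\tau_0$, where $\tau_0>0$ depends only on $K$. The solution and its first two derivatives are bounded by $L$ in this norm.

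Let
$$
\Phi(X,\xi)=\min\big\{n^{-1/2}|X\tilde u-\sigma\xi|:\ \tilde u\in\mathcal S_a,\ |\tilde u|\le L_1\sqrt n\big\}.
$$
This is an $(L/\sqrt n)$-Lipschitz function of the standard Gaussian vector $(\sqrt nX,\xi)$. Fix a tolerance $\tau\in(0,\tau_0]$. With overwhelming probability, $\Phi(X,\xi)$ is within $\tau^2$ of its mean. By invariance of the measure, the same holds for $\Phi(X_{\pm\tau},\xi_{\pm\tau})$, with the same mean.

Freeze the minimizer $u$ at time zero and put $f(s)=|X_su-\sigma\xi_s|^2/(2n)$. By (5), $f(s)\ge\Phi(X_s,\xi_s)^2/2$, with equality at $s=0$. Hence $f(\pm\tau)\ge f(0)-L\tau^2$. Since $|f''|\le L$, Taylor's formula gives $|f'(0)|\le L\tau$, with $L$ independent of $\tau$.

On the other hand, (6) gives
$$
f'(0)=\frac1n\Big\langle Xu-\sigma\xi,\ \sigma A\xi-\frac{Xu}n+\sigma(XX^{\mathsf T}-I)\xi\Big\rangle .
$$
Using $XX^{\mathsf T}-I=\gamma I-M$, we obtain
$$
\frac{f'(0)}{\sigma^2}=A^2-\frac{\langle\xi,MXu\rangle}{\sigma n}+A\Big(\gamma-\frac{|\xi|^2}n\Big)-\frac{|X^{\mathsf T}\xi|^2-|\xi|^2}n+O(1/n).
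$$
Here $|A|\le L$ by (5). Also $|\xi|^2\sim\chi_q^2$ and $|X^{\mathsf T}\xi|^2/|\xi|^2\sim\chi^2_n/n$. The last three terms thus total at most $\tau$ in absolute value, with overwhelming probability. Take $\tau$ small in terms of $\delta$. ∎

**Lemma 6.** *There is $A_0>0$, depending only on $K$, such that $A\ge A_0$ with overwhelming probability.*

*Proof.* Fix $X\in\Omega$, and let $x_*$ be a shortest point of $X\mathcal S_a$, chosen independently of $\xi$. Then $|x_*|\le L\sqrt n$. The columns $B_i$ of $B$ have lengths in $[b,L]$. From $|x_*-B_i|\ge|x_*|$ we get $2\langle x_*,B_i\rangle\le|B_i|^2$. For $S\subset\{1,\dots,n\}$, the point $x_S=x_*+\sum_{i\in S}B_i$ of $X\mathcal S_a$ therefore satisfies
$$
|x_S|^2\le|x_*|^2+L_2|S|\le|Xu|^2+L_2|S| .
$$
The optimality of $u$ now gives $2\sigma\langle\xi,Xu\rangle\ge2\sigma\langle\xi,x_S\rangle-L_2|S|$. Maximizing over $S$,
$$
2\sigma^2nA\ge2\sigma\langle\xi,x_*\rangle+\sum_i\big(2\sigma\langle\xi,B_i\rangle-L_2\big)_+ .
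$$
The right side has mean at least $bn$. It is $L\sqrt n$-Lipschitz in $\xi$, being a maximum of affine functions with gradients $2\sigma x_S$. Concentration completes the proof. ∎

Put $M_0=M-(A_0/2)I$, and fix $\eta$ by applying Lemma 4 with $\delta=A_0/4$. On an overwhelming event $\Omega'\subset\Omega$ that depends only on $X$,
$$
\langle Bh,M_0Bh\rangle\le-\frac{A_0}4|Bh|^2\quad\text{if $h$ has at most $2\eta N$ nonzero coordinates.} \tag{7}
$$
By Lemma 6 and Lemma 5 with $\delta=A_0^2/4$, for each admissible target we have, with overwhelming probability,
$$
\langle\xi,M_0Xu\rangle\ge\sigma n\Big(A\Big(A-\frac{A_0}2\Big)-\frac{A_0^2}4\Big)\ge\frac{\sigma nA_0^2}4 . \tag{8}
$$
The lower bounds in both theorems come from the opposite signs in (7) and (8).

### 3.3 Proof of Theorem 1

Primes denote quantities at the target $a'$. Let $\vartheta$ be the angle between $\omega^0(a)$ and $\omega^0(a')$. Their Gram determinant is $N^4(CR'-C'R)^2/\det(\Gamma\Gamma^{\mathsf T})$, so
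$$
\sin\vartheta\ge b\,|CR'-C'R| .
$$
We may assume $\sin\vartheta>0$. The covariance of $y(\cdot)$ allows us to write
$$
\xi'=\cos\vartheta\,\xi+\sin\vartheta\,g,\qquad g=\sin\vartheta\,\xi'+\cos\vartheta\,g' .
$$
Here $g$ is standard Gaussian and independent of $(X,\xi)$. The vector $g'=\cos\vartheta\,g-\sin\vartheta\,\xi$ is standard Gaussian and independent of $(X,\xi')$.

Consider
$$
W=\langle g,M_0Xu'\rangle=\sin\vartheta\,\langle\xi',M_0Xu'\rangle+\cos\vartheta\,\langle g',M_0Xu'\rangle .
$$
Given $(X,\xi')$, the last term is a centered Gaussian, of variance at most $Ln$ on the event in (5) for $a'$. By (8), there is $b_1>0$ such that
$$
\mathbb P\big(W<b_1n\sin\vartheta\big)\le Le^{-bn\sin^2\vartheta}. \tag{9}
$$

Next condition on $(X,\xi)$ with $X\in\Omega'$. This determines $z(a)$. Let $\mathcal X$ be the finite set of points $B(z-t(a'))$ for which $|Q(z-t(a'))|\le L_1\sqrt n$ and $z\in\mathbb Z^n$ differs from $z(a)$ in at most $\eta N$ coordinates. If $D(a,a')\le\eta N$ and $|u'|\le L_1\sqrt n$, then $Xu'\in\mathcal X$. We may therefore assume that $\mathcal X$ is nonempty.

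Choose a constant $\tau>0$ with $\tau\|M_0\|^2\le A_0/2$ on $\Omega$. By (7), every difference $d$ of two points of $\mathcal X$ satisfies
$$
|(I+\tau M_0)d|^2\le\big(1-\tau A_0/2+\tau^2\|M_0\|^2\big)|d|^2\le|d|^2 . \tag{10}
$$
Minimizing $|x-\sigma'\xi'|$ is the same as maximizing $\langle g,x\rangle+\psi(x)$, where
$$
\psi(x)=-\frac{|x-\sigma'\cos\vartheta\,\xi|^2}{2\sigma'\sin\vartheta}
$$
does not depend on $g$. Define
$$
G(g)=\max_{x\in\mathcal X}\big\{\langle g,(I+\tau M_0)x\rangle+\psi(x)\big\}-\max_{x\in\mathcal X}\big\{\langle g,x\rangle+\psi(x)\big\}.
$$
By (10) and the Sudakov–Fernique inequality, $G$ has nonpositive conditional mean. It is also $L\sqrt n$-Lipschitz. Therefore
$$
\mathbb P\big(G\ge\tau b_1n\sin\vartheta\mid X,\xi\big)\le e^{-bn\sin^2\vartheta}. \tag{11}
$$
If $Xu'\in\mathcal X$, then $Xu'$ attains the second maximum. Inserting it into the first gives $G\ge\tau W$.

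Thus $D(a,a')\le\eta N$ implies the event in (9), the event in (11), or the failure of an overwhelming event. This proves Theorem 1. ∎

## 4. Analysis of the turnover

### 4.1 Two identities for the jumps

We condition on $X$ and write $E_X$ for the conditional expectation. A subscript $\lambda$ denotes quantities at the target $a_\lambda$. Put
$$
Y_\lambda=Bt(a_\lambda)+y(a_\lambda)=Y_0+\lambda\dot Y,
$$
and let $\varphi_\lambda$ be its Gaussian density. By (3), $Bz(a_\lambda)$ is the point of the lattice $B\mathbb Z^n$ closest to $Y_\lambda$. The Voronoi cells of this lattice in $\mathbb R^q$ are convex and locally finite, so the path has finitely many jumps.

Almost surely the path avoids all faces of codimension at least two. Indeed, if $\dot a$ is not parallel to $a_0$, then $(Y_0,\dot Y)$ has a density. Otherwise each $Y_\lambda$ is a nonzero multiple of $Y_0$, which almost surely avoids the linear span of every such face.

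Each jump, from $z$ to $z+h$ say, is therefore a crossing of the facet $\mathcal F(z,z+h)$ shared by the two cells. This facet has unit normal $Bh/|Bh|$. We attach to the jump the mark
$$
m=|\langle Bh,\dot Y\rangle| .
$$
For functions $\phi(h,m)$ that are even in $h$, define the positive measure $\mu$ by
$$
\mu[\phi]=\frac12\int_0^1d\lambda\sum_{z,h}\int_{\mathcal F(z,z+h)}\frac{\varphi_\lambda(Y)}{|Bh|}\,E_X\big[\phi(h,m)\mid Y_\lambda=Y\big]\,dS(Y).
$$
The sum runs over ordered pairs of cells that share a facet, and $dS$ is surface measure.

The first identity is Rice's formula [19]:
$$
E_X\sum_{\rm jumps}\phi(h,m)=\mu[m\phi]\qquad(\phi\ge0). \tag{12}
$$
Here it is elementary. For a given facet, the normal component of $Y_\lambda$ is affine in $\lambda$ and independent of the tangential components. Changing variables from its initial value to the crossing time produces the normal speed $m/|Bh|$.

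The second identity is Stein's formula for a piecewise constant map, as used for discontinuous estimators in Refs. 20 and 21. For any symmetric matrix $M'$ that depends only on $X$,
$$
\mu\big[\langle Bh,M'Bh\rangle\big]=\int_0^1\frac{E_X\langle\xi_\lambda,M'Xu_\lambda\rangle}{\sigma_\lambda}\,d\lambda . \tag{13}
$$
To verify it, replace $Xu_\lambda$ by $Bz(a_\lambda)$, which is allowed because $E_X\xi_\lambda=0$. Then use $\nabla\varphi_\lambda=-\varphi_\lambda\xi_\lambda/\sigma_\lambda$ and apply the divergence theorem in each cell. The two sides of $\mathcal F(z,z+h)$ together contribute the surface integral of
$$
\frac{\varphi_\lambda}{|Bh|}\big(\langle Bh,M'B(z+h)\rangle-\langle Bh,M'Bz\rangle\big),
$$
which gives (13). All sums converge absolutely by Gaussian decay.

### 4.2 Upper bound

By rounding, the closest lattice point is within $\|B\|\sqrt n/2$ of the projection of $Y_\lambda$ onto the range of $B$. Consequently
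$$
|Bh|\le\|B\|\sqrt n\ \text{ on every facet},\qquad |Xu_\lambda|\le\sigma_\lambda|\xi_\lambda|+\|B\|\sqrt n/2 . \tag{14}
$$
At each jump, $\langle Bh,\dot Y\rangle$ is positive. The marks therefore telescope:
$$
\sum_{\rm jumps}m=\big\langle B(z(a_1)-z(a_0)),\dot Y\big\rangle\le|\dot Y|\big(|\dot Y|+\|B\|\sqrt n\big).
$$
Since $\dot Y=Bt(\dot a)+y(\dot a)$ and $|t(\dot a)|\le L\sqrt n$,
$$
E_X\Big(\sum_{\rm jumps}m\Big)^2\le L(1+\|B\|)^4n^2 . \tag{15}
$$
By (12) and (15), $\mu[m^2]\le L(1+\|B\|)^2n$. By (13) with $M'=I$ and (14), $\mu[|Bh|^2]\le L(1+\|B\|)n$. Since $\|h\|_1\le\sqrt n\,\|B^+\|\,|Bh|$, the Cauchy–Schwarz inequality gives
$$
E_X\mathcal T=\mu\big[m\|h\|_1\big]\le L\|B^+\|(1+\|B\|)^{3/2}n^{3/2}.
$$
By (4), $\|B\|$ and $\|B^+\|$ have bounded fourth moments. Hence $E\,\mathcal T\le LN^{3/2}$.

### 4.3 Lower bound

We must exclude the possibility that the path runs almost parallel to the facets. For proportional targets, $\dot Y$ is determined by $Y_\lambda$, so we use the periodicity of the lattice.

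**Lemma 7.** *There is $b_2>0$ such that, for $X\in\Omega$ and every even function $\phi(h)\ge0$,*
$$
\mu\big[\phi\,\mathbf 1\{m\ge b_2|h|\}\big]\ge b\,\mu[\phi].
$$

*Proof.* It suffices to treat fixed $\lambda$ and $h$. Write $y(\dot a)=\rho\,y(a_\lambda)+\rho'g$, where $g$ is standard Gaussian and independent of $Y_\lambda$. Since $|\dot a|\ge1/K$, we have $\rho^2\sigma_\lambda^2+\rho'^2\ge b$. Thus $|\rho'|\ge b$ or $|\rho|\ge b$.

In the first case, given $Y_\lambda$, the variable $\langle Bh,\dot Y\rangle$ is Gaussian with standard deviation at least $b|h|$. The claim follows.

In the second case, use $\mathcal F(z,z+h)=Bz+\mathcal F(0,h)$, and fix $g$ and a point $Y'\in\mathcal F(0,h)$. The weights $\varphi_\lambda(Y'+Bz)$, once normalized, define a law for $z\in\mathbb Z^n$. It is proportional to $\exp(-\frac12z^{\mathsf T}Hz+\text{a linear term})$, where $H=B^{\mathsf T}B/\sigma_\lambda^2\preceq L_3I$. Moreover,
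$$
m=|\langle\beta,z\rangle+\text{const}|,\qquad \beta=\rho B^{\mathsf T}Bh,\qquad |\beta|\ge b|h| .
$$
We show that $m\ge b|\beta|$ with probability at least $b$ under this law.

We use a Hubbard–Stratonovich decomposition, as in Ref. 22. For $\zeta\sim N(0,L_3I-H)$,
$$
\exp\big(\tfrac12z^{\mathsf T}(L_3I-H)z\big)=E\exp\langle\zeta,z\rangle .
$$
The law of $z$ is thus a mixture of product laws whose factors are proportional to $e^{-L_3(z_i-s_i)^2/2}$, with real $s_i$. Each factor gives mass at least some $\pi_0=\pi_0(L_3)>0$ to both $\lfloor s_i\rfloor$ and $\lfloor s_i\rfloor+1$.

We may therefore sample each product law as follows. Include each index independently in a set $S$ with probability $2\pi_0$. For $i\in S$, choose fairly between these two integers, and draw the other coordinates from the remaining mass. Given $S$ and the other coordinates, $\langle\beta,z\rangle$ is a constant plus
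$$
\Sigma=\frac12\sum_{i\in S}\pm\beta_i,
$$
with independent fair signs.

The sum $\sum_{i\in S}\beta_i^2$ is at most $|\beta|^2$ and has mean $2\pi_0|\beta|^2$. It thus exceeds $\pi_0|\beta|^2$ with probability at least $\pi_0$. Given $S$, we have $E\Sigma^4\le3(E\Sigma^2)^2$. The Paley–Zygmund inequality and symmetry then give $|\Sigma+\text{const}|\ge\frac12(E\Sigma^2)^{1/2}$ with probability at least $3/32$. Integrating over $Y'$ and $g$ proves the lemma. ∎

Call $h$ *large* if it has more than $\eta N$ nonzero coordinates. On $\Omega'$, (7) and (14) give
$$
\langle Bh,M_0Bh\rangle\le Ln\,\mathbf 1\{h\text{ large}\}
$$
on every facet. Apply (13) with $M'=M_0$, multiply by $\mathbf 1_{\Omega'}$, and average over $X$. By (8), the right side is at least $bn$. The exceptional event in (8) contributes negligibly, because $|\langle\xi_\lambda,M_0Xu_\lambda\rangle|\le L(n+|\xi_\lambda|^2)$ on $\Omega$. Hence
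$$
E\big[\mathbf 1_{\Omega'}\,\mu[\mathbf 1\{h\text{ large}\}]\big]\ge b . \tag{16}
$$

A large integer vector has $|h|\ge\sqrt{\eta N}$. Let $\mathcal N'\le\mathcal N$ count the large jumps with $m\ge b_2\sqrt{\eta N}$. By (12), Lemma 7 and (16), $E\mathcal N'\ge b\sqrt N$. Since $\mathcal N'\le\sum m/(b_2\sqrt{\eta N})$, (15) gives $E\mathcal N'^2\le LN$. The Paley–Zygmund inequality yields $\mathbb P(\mathcal N'\ge b\sqrt N)\ge b$. This completes the proof of Theorem 2. ∎

### 4.4 Proof of Corollary 3

Apply Theorem 2 to the segment from $(C_1,R)$ to $(C_1+2\ell,R)$. A given jump falls between $C$ and $C+\Delta/N$ with probability at most $\Delta/(\ell N)$. Thus
$$
E\,D_\Delta\le\frac{\Delta}{\ell N}E\,\mathcal T\le L\Delta\sqrt N,
$$
and trivially $D_\Delta\le N$.

For each fixed budget, Theorem 1 gives $\mathbb P(D_\Delta\le\eta N)\le Le^{-b\Delta^2/N}$. Choose a constant $s$ such that this is at most $1/2$ for $\Delta\ge s\sqrt N$. For such deposits, $E\,D_\Delta\ge\eta N/2$.

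For smaller $\Delta$, put $k=\lceil s\sqrt N/\Delta\rceil$, so that $s\sqrt N\le k\Delta\le2s\sqrt N\le\ell N/2$. Split a deposit $k\Delta$ into $k$ equal steps, apply the triangle inequality for $D$, and integrate over the initial value $C\in[C_1,C_1+\ell/2]$. This gives $\eta N/4\le k\,E\,D_\Delta$, and hence $E\,D_\Delta\ge b\Delta\sqrt N$.

The two limits follow from Markov's inequality and Theorem 1. ∎

## 5. Discussion

**A market with no divisible assets.** Suppose that $n=N$, that the $c_i$ and $r_i$ are integers, that (1) holds, and that (2) holds with the sum taken over all assets. Then Theorem 1 remains true for any two admissible targets, each of which is attained by some integer portfolio of norm at most $K\sqrt N$.

To prove this, take $F_0=\{0\}$, $F=\ker\Gamma$ and $q=p$, and let $N-2$ replace $n$ as the dimension of $F$. Let $Q$ multiply the coordinates by $\sqrt{v_i}$ and then project onto $F$. Take $t=0$, restrict $z$ to feasible portfolios, and let $\mathcal S_a$ be their image under $Q$. This set is discrete and contains a point of norm at most $L\sqrt N$, so Lemmas 4 and 5 hold unchanged.

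Only $(2K+1)^2$ values of $(c_i,r_i)$ are possible, so there are at least $N/3$ disjoint pairs $\{i,j\}$ with equal values. Let $e_i$ denote the coordinate vectors. The vectors $Q(e_i-e_j)$ are orthogonal, have lengths in $[b,L]$, and translate $\mathcal S_a$ onto itself. Using their images under $X$ in place of the $B_i$ proves Lemma 6. Section 3.3 then applies as written.

In the rest of this section we return to the setting of Corollary 3.

**Comparison with divisible assets.** The optimum of Ref. 4 is linear in $a$ and, by the singular value bounds for $Z$, has norm $O(\sqrt N)$ with high probability. Its turnover along a segment is then $O(N)$. The same is true of its coordinatewise rounding, since each coordinate is monotone. The extra factor $\sqrt N$ in Theorem 2 therefore comes from optimizing over the integers.

**Failure of fund separation.** Take values of $C$ spaced by a large multiple of $\sqrt{(\log N)/N}$. By Theorem 1, (5) and a union bound, with probability tending to one we obtain $b\sqrt{N/\log N}$ optimal holdings $z$, of norm at most $L\sqrt N$ and at mutual distance above $\sqrt{\eta N}$.

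Suppose that the span of $k$ funds, possibly chosen after seeing the returns, approximates each of them to within $\sqrt{\eta N}/4$. Their projections onto this span are then $\sqrt{\eta N}/2$ apart. Comparing volumes gives $L^k\ge b\sqrt{N/\log N}$, so $k\ge b\log N$. Two funds suffice for divisible assets, but no bounded number reaches even this accuracy here.

**The gain from reshuffling.** Suppose that an investor keeps the holdings $z$ after a deposit and reoptimizes only the divisible assets. Let $z'$ be the new optimum, and let $Y$ and $Y'$ be the old and new positions on the path of Sect. 4. By (3) and the optimality of $z$ at $Y$, the excess of her total risk over the new minimum is at most $\langle B(z'-z),Y'-Y\rangle$.

This bound equals $\Delta/(2\ell N)$ times the sum of the marks of the intervening jumps. By (15) and the argument of Sect. 4.4, its mean is at most $L\Delta^2/N$. Thus, for $\Delta=s\sqrt N$ with a large constant $s$, exact optimization changes more than $\eta N$ holdings with probability close to one, yet it lowers the expected risk per asset by only $O(s^2/N)$.

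## 6. Conclusion

We have determined how sensitively the optimal portfolio under cost and return constraints depends on the working capital, in a Gaussian market with both indivisible and divisible assets that satisfies (1) and (2). At a fixed return target of order $N$, and on average over the budget, a deposit $\Delta$ changes of order $\min(N,\Delta\sqrt N)$ holdings. Along any segment covered by Theorem 2, the expected number of macroscopic jumps is of order $\sqrt N$ and the expected turnover is of order $N^{3/2}$.

Several points remain open. For proportional targets we have counted the large jumps, but we have not proved a two-point bound like Theorem 1. The stability for $\Delta\ll\sqrt N$ is proved only on average over the budget, and only when divisible assets are present. The fraction $\eta$ given by the proof may be very small, and we have made no numerical estimate of it. Finally, the reduction in Sect. 3.1 and the flow (6) both use Gaussian returns, so other return laws will need a different argument.
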